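# LAGRANGE MULTIPLIERS FOR SEQUENTIAL MIN-MAX ALLOCATION, AND THE SIZE OF THEIR GAPS

Claude

*Autonomous unpublished manuscript*

*Two opponents take turns allocating resources among $m$ independent cells. There are $T$ moves, each with its own budget of $d$ resources. Every cell is a finite game with payoffs in $[0,1]$ and nonnegative costs, in which a costless choice is always open. We show that random multipliers uncouple the cells and give exactly the value of the game with divisible cells. We then bound the gap between that value and the true one, for fixed $T$ and $d$. With one resource, the worst gap is bounded for two moves, at most polylogarithmic for three, and $\sqrt m$ up to logarithmic factors for four. It has order $m/\ln m$ for five moves, $m/\ln\ln m$ for six, and so on. For every $d$ and every $T\ge5$ its exact order is $m/(\ln_{T-4}m)^{1/d}$, where $\ln_j$ is the $j$-fold logarithm. Our extreme examples have exponentially large cells. With a bounded number of choices at each move in a cell, the gap is $O(\sqrt{m\ln m})$.*

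EVERETT'S method [1] rests on two facts. Prices on the resources uncouple the cells of an allocation problem, and the gaps that prices leave become insignificant when the cells are numerous. The second fact was later explained by the Shapley–Folkman lemma [2–4]: the error is at most the payoff range of $d$ cells, whatever their total number. Everett closed his paper by warning that his theorem has no analogue when two sides allocate against each other.

Most later work concerns one move for each side. Pugh [5] gave a double Lagrange method, together with a way of checking its sometimes erroneous answers. Penn [6] treated constrained matrix games, and Pearsall [7] treated problems in which the last mover may mix strategies. Two-move knapsack interdiction now has approximation algorithms [8, 9], the second of which dualizes the follower's problem.

Games of three or more moves are standard in defense planning [10], and their knapsack versions are complete for the levels of the polynomial hierarchy [11]. The closest limit theorem we know gives an error of order $m^{-1/2}$ per agent for two teams of identical agents on fixed finite state spaces [12]. Everett's cells, however, may all be different and may be arbitrarily large.

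We determine what becomes of both of Everett's facts for any fixed number of moves. Uncoupling survives if the prices are allowed to be random. The gap per cell still tends to zero, uniformly over all games. But from five moves on, the number of cells needed to guarantee a gap per cell below $\epsilon$ is a tower of $T-4$ exponentials. We find the argument of this tower to within a constant factor.

## FORMULATION

A *cell* is a finite rooted tree with all leaves at depth $T$. The *height* of a node is the number of moves remaining there, and its children are its *options*. Each option $w$ has a cost vector $C(w)\in\mathbb R_+^d$. Every node other than a leaf has a *free* option, of cost zero. No bound is placed on the costs or on the size of the trees.

Two players alternate, with perfect information. A move selects one option in each of the $m$ cells, subject to that move's budget on the total cost. Budgets are positive and are not carried over. We choose units so that each budget is $m\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

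The game is zero-sum. A leaf $v$ pays $H(v)$ to the player who did not make the last move, and these payments are added over the cells. All values of $H$ lie in one interval of length one, which we take to be $[0,1]$.

A *position* $\mu$ of height $r$ assigns to each cell a probability distribution on its nodes of height $r$. It is *pure* if all these distributions are point masses. Write $\langle\mu,f\rangle=\sum_v\mu(v)f(v)$. A position $\nu$ *follows* $\mu$ if it divides each mass $\mu(v)$ among the options of $v$. It is *feasible* if also $\langle\nu,C\rangle\le m\mathbf 1$. Define

$$W_0(\mu)=\langle\mu,H\rangle,\qquad W_r(\mu)=\sup_{\nu\text{ feasible}}\,[-W_{r-1}(\nu)].$$

This is the value, to the player about to move, when cells are divisible. The same recursion over pure positions defines the true value $V_r$. Let $W$ and $V$ be the values at the roots, and put

$$G_T(m)=\sup|V-W|,$$

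the supremum being over all games with $T$ moves, $d$ resources and $m$ cells. Adding idle cells shows that $G_T$ is nondecreasing.

Throughout, implied constants depend only on $T$ and $d$, and $\tilde O$ also hides a power of $\ln m$. The symbols $\ln_j$ and $\exp_j$ denote $j$-fold iterates, with $\ln_0x=\exp_0x=x$. An unmarked norm is the maximum norm.

## MAIN THEOREMS AND THEIR MEANING

For a function $g$ on the nodes of height $r-1$ and a price vector $\lambda\ge0$, put

$$(M_\lambda g)(v)=\max_{w\text{ an option of }v}\{g(w)+\lambda\cdot(\mathbf 1-C(w))\}.$$

This is Everett's maximization within one cell. Let $\Delta(X)$ be the set of finitely supported probability distributions on $X$. Starting with one-point sets $X_0,Y_0$, define the *plans* $X_r$ and the *replies* $Y_r$ by

$$X_r=\{\text{maps }X_{r-1}\to Y_{r-1}\},\qquad Y_r=\mathbb R_+^d\times\Delta(X_{r-1}).$$

These sets do not depend on the game. A plan $\varphi$ and a reply $(\lambda,P)$ determine a function on the nodes of height $r$, the *cell Lagrangian*:

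$$u_0=H,\qquad u_r(\varphi,(\lambda,P))=M_\lambda\Big(-\sum_\alpha P(\alpha)\,u_{r-1}(\alpha,\varphi(\alpha))\Big).\tag{1}$$

**THEOREM 1 (Multiplier Theorem)**

1. *$\mu$ is a position of height $r$ in a game as formulated above.*

→ 2. $\displaystyle W_r(\mu)=\sup_{\varphi\in X_r}\ \inf_{y\in Y_r}\ \langle\mu,u_r(\varphi,y)\rangle.$

### Discussion

A plan and a reply describe a random sequence of prices, common to all cells and revealed one move at a time. The cell Lagrangian is the value of a single cell played against those prices, with no budgets. The cells are thus uncoupled. Every plan certifies a lower bound on $W$, and every rule assigning replies to plans certifies an upper bound.

With one move, the theorem is ordinary Lagrangian duality. With two, it is the familiar dualization of the follower: we maximize over the follower's price the minimum over the leader's price. With three, a plan specifies the second price as a function of the third, and a reply specifies the first price and a lottery for the third. The example at the end shows that the lottery cannot be dispensed with.

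### Application to Indivisible Cells

The principal result concerns the accuracy of $W$.

**THEOREM 2 (Gap Theorem)**

1. *The games are as formulated above, $T$ and $d$ are fixed, and $m\to\infty$.*

→ 2. *For $T\le2$, $\ G_T(m)\le d$.*

→ 3. *$G_3(m)$ is $\Omega(m^{1/2-1/d})$ and $O(m^{1/2-1/(2d)}\ln^{5/2}m)$.*

→ 4. *$G_4(m)$ is $\Omega\big(m^{1-1/d}+m^{1/2}(\ln m)^{-1/d}\big)$ and $\tilde O\big(m^{1-1/\min(2d,\,d+2)}\big)$.*

→ 5. *For $T\ge5$,*
$$G_T(m)=\Theta\!\left(\frac{m}{(\ln_{T-4}m)^{1/d}}\right).$$

Conclusion 2 is the classical Shapley–Folkman argument, included for comparison. Conclusion 5 says that $\exp_{T-4}(\Theta(\epsilon^{-d}))$ cells are necessary and sufficient to guarantee an error of $\epsilon$ per cell.

The lower bounds apply to other multiplier methods as well. Take $t$ copies of every cell and multiply the budgets by $t$. By Theorem 1 the divisible value becomes $tW$, and by Theorem 2 the true value becomes $tW+o(t)$. Any estimate that is multiplied by $t$ under this operation, and whose error is $o(m)$, must therefore equal $W$.

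## PROOF OF MULTIPLIER THEOREM

**LEMMA 1.** *For a position $\mu$ of height $r$ and any nonempty family $(g_\alpha)_{\alpha\in X}$ of functions on the nodes of height $r-1$,*

$$\sup_{\nu\text{ feasible}}\ \inf_\alpha\ \langle\nu,g_\alpha\rangle=\inf_{\lambda\ge0,\ P\in\Delta(X)}\Big\langle\mu,\ M_\lambda\sum_\alpha P(\alpha)g_\alpha\Big\rangle.$$

*Proof.* The positions following $\mu$ form a compact polytope. The expression

$$\Big\langle\nu,\ \sum_\alpha P(\alpha)g_\alpha+\lambda\cdot(\mathbf 1-C)\Big\rangle$$

is affine and continuous in $\nu$, and affine in $(\lambda,P)$. The minimax theorem with one compact side [13] lets us exchange the supremum over $\nu$ and the infimum over $(\lambda,P)$. Taking the infimum first gives the left side, since an infeasible $\nu$ yields $-\infty$. Taking the supremum first gives the right side. ∎

*Proof of Theorem 1.* The case $r=0$ is the definition. If the theorem holds for $r-1$, then

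$$-W_{r-1}(\nu)=\inf_\alpha\sup_\beta\langle\nu,-u_{r-1}(\alpha,\beta)\rangle=\sup_{\varphi\in X_r}\inf_\alpha\langle\nu,-u_{r-1}(\alpha,\varphi(\alpha))\rangle.$$

The second equality is Skolem's device of choosing all responses in advance. Take the supremum over feasible $\nu$, exchange the two suprema, and apply Lemma 1. ∎

We record three properties of $M_\lambda$. Suppose that $g$ takes its values in $[a,a+1]$.

**(a)** $M_\lambda g$ takes its values in $[a+\lambda\cdot\mathbf 1,\ a+1+\lambda\cdot\mathbf 1]$, because costs are nonnegative and a free option exists. Hence each cell Lagrangian takes its values in an interval of length one, and $|u_r|\le1+rd$ if all prices are at most one. Also $M_\lambda g\ge M_0g$ whenever $\lambda\cdot\mathbf 1\ge1$.

**(b)** Raising each coordinate of $\lambda$ by at most $1/k$ raises $M_\lambda g$ by at most $d/k$.

**(c)** $\|M_\lambda g-M_\lambda g'\|\le\|g-g'\|$, and for $\lambda,\lambda'\in(0,1]^d$,

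$$\|M_\lambda g-M_{\lambda'}g\|\le(d+1)\|\ln\lambda-\ln\lambda'\|.$$

For the last inequality, put $\delta=\|\ln\lambda-\ln\lambda'\|$. A maximizing option at $\lambda$ is as good as a free one, so it has $\lambda\cdot C(w)\le1$. Using the same option at $\lambda'$ loses at most $e^\delta-1+d\delta$. The same holds with $\lambda$ and $\lambda'$ exchanged. Now subdivide the segment from $\ln\lambda$ to $\ln\lambda'$ and let the mesh tend to zero.

## THE EPSILON THEOREM

Finitely many plans and replies suffice for any prescribed error per cell.

**THEOREM 3**

1. *$k\ge2$ is an integer, and $K=k^d$.*

→ 2. *For each $r\le T$ there are finite sets $\hat X_r,\hat Y_r$ of plans and replies, independent of the game, for which*
$$\hat W_r(\mu)=\max_{\varphi\in\hat X_r}\min_{y\in\hat Y_r}\langle\mu,u_r(\varphi,y)\rangle$$
*is within $O(m/k)$ of $W_r(\mu)$ at every position.*

→ 3. *The numbers $N_r=|\hat X_r||\hat Y_r|$ satisfy $N_r\le K^2$ for $r\le2$, $\ N_3\le e^{O(K\ln k)}$, and $N_r\le\exp_{r-2}(O(K))$ for $r\ge4$. Moreover $|\hat X_3|\le e^{O(K)}$.*

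Here a plan in $\hat X_r$ is a map $\hat X_{r-1}\to\hat Y_{r-1}$, and the lottery in a reply is supported on $\hat X_{r-1}$. Formula (1) applies unchanged.

Let $\Gamma=\{1/k,2/k,\dots,1\}^d$. We take $\hat X_1$ to be a point and identify $\hat Y_1,\hat X_2,\hat Y_2$ with $\Gamma$, so that $u_2(\alpha,\beta)=M_\beta(-M_\alpha H)$. Admitting all $K^K$ maps $\Gamma\to\Gamma$ to $\hat X_3$ would lose a logarithmic factor in the Gap Theorem. We avoid this by using the ellipsoid method [14] to give short descriptions of good plans.

**LEMMA 2.** *There is a set $\hat X_3$ of $e^{O(K)}$ maps $\Gamma\to\Gamma$ with the following property. For every game and every position $\nu$ of height two, some $\varphi\in\hat X_3$ satisfies*

$$\langle\nu,u_2(\alpha,\varphi(\alpha))\rangle\le\min_{\beta\in\Gamma}\langle\nu,u_2(\alpha,\beta)\rangle+(d+1)m/k\qquad\text{for all }\alpha\in\Gamma.$$

*The set can be listed in time $e^{O(K)}$.*

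*Proof.* List $\Gamma$ lexicographically as $\alpha_1,\dots,\alpha_K$, with the first coordinate running fastest. Let $i_j/k$ be the first coordinate of $\alpha_j$. The functions

$$\Phi_j(\beta)=\langle\nu,u_2(\alpha_j,\beta)\rangle/m$$

are convex and continuous on $[0,1]^d$. Put $B=4d+2$. By (a), $|\Phi_j|\le B/2$. By this bound when $i_j=1$, and by (c) otherwise,

$$\|\Phi_j-\Phi_{j-1}\|\le B/i_j.$$

Let $S_j$ be the convex subset of the cube on which $\Phi_j\le\min\Phi_j+1/k$. It contains the cube shrunk by the factor $1/(Bk)$ about a minimizer, so its volume is at least $(Bk)^{-d}$.

On $S_j$, the function $\Phi_{j-1}$ exceeds its minimum by at most $1/k+2B/i_j$. By convexity, $S_j$ lies in the dilation of $S_{j-1}$ by the factor $1+2Bk/i_j$ about a minimizer of $\Phi_{j-1}$. Consequently, if an ellipsoid contains $S_{j-1}$, its dilation by $1+4Bk/i_j$ about its own center contains $S_j$.

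Every half of the unit ball lies in an ellipsoid of smaller volume than the ball. Enlarge these ellipsoids slightly and use compactness of the sphere. This gives a fixed finite list of rational affine images of the ball, each of smaller volume than the ball, such that every half-ball lies in one of them.

Start with a fixed ball containing the cube, and maintain an affine image of the unit ball as follows. At stage $j$ it contains $S_j$. While its center lies outside $S_j$, one of its halves contains $S_j$, and we make a *cut*: we replace it by the image of a suitable ellipsoid on the list. When the center lies in $S_j$, we record the center, dilate as above, and pass to stage $j+1$.

Since $k!\ge(k/e)^k$, the dilations increase the logarithm of the volume by a total of at most

$$d\,k^{d-1}\sum_{i=1}^k\ln(1+4Bk/i)=O(K).$$

Each cut lowers that logarithm by at least a fixed positive amount, and the volume never falls below $(Bk)^{-d}$. There are therefore $O(K)$ cuts in all.

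The recorded centers are thus determined by a word of length $O(K)$ in a fixed alphabet, with one letter for each ellipsoid on the list and one for "record." Decoding the word does not require the game. Take all such words that record $K$ points of the cube, and round these points up to $\Gamma$. By (b), the resulting maps have the required property. ∎

*Proof of Theorem 3.* For $r\ne3$, let $\hat X_r$ consist of all maps $\hat X_{r-1}\to\hat Y_{r-1}$. Let $\hat Y_r$ consist of the pairs $(\lambda,P)$ in which $\lambda\in\Gamma$ and all probabilities of $P\in\Delta(\hat X_{r-1})$ are multiples of $1/(k|\hat X_{r-1}|)$.

Assume conclusion 2 for $r-1$. Choosing responses in advance, with the help of Lemma 2 if $r=3$, gives

$$W_r(\mu)=\max_{\varphi\in\hat X_r}\ \max_{\nu\text{ feasible}}\ \min_{\alpha\in\hat X_{r-1}}\langle\nu,-u_{r-1}(\alpha,\varphi(\alpha))\rangle+O(m/k).\tag{2}$$

Lemma 1 turns the inner max-min into an infimum over $(\lambda,P)$. By (a), we may require $\lambda\cdot\mathbf 1\le1$. Round $\lambda$ up to $\Gamma$, and round $P$ to an allowed distribution within $\ell_1$ distance $1/k$. By (a), (b) and (c), this raises the cell Lagrangian by $O(1/k)$. Conclusion 2 follows.

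On a set of $x$ points there are at most $\binom{(k+1)x}{x}\le(e(k+1))^x$ allowed distributions. This and Lemma 2 give the counts for $r\le3$. For $r\ge4$,

$$\ln N_r\le|\hat X_{r-1}|\big(\ln|\hat Y_{r-1}|+1+\ln(k+1)\big)+\ln K.$$

This is $e^{O(K)}$ for $r=4$, and at most $\exp_{r-3}(O(K))$ for larger $r$ by induction. ∎

## PROOF OF GAP THEOREM

### One or Two Moves

For $r=0,1$, the function $-W_r$ is convex by Theorem 1. By (a), it changes by at most one when a single cell is altered. From a pure position, its maximum over feasible $\nu$ is attained at a vertex. A vertex has at most $m+d$ positive coordinates, so it splits at most $d$ cells. Giving these cells free options loses at most $d$.

Hence $W_1-d\le V_1\le W_1$ at pure positions. Applying the same argument to the preceding move gives $W_2-d\le V_2\le W_2+d$.

### Rounding a Move

Fix $k$, and let $U_r$ be the set of cell Lagrangians indexed by $\hat X_r\times\hat Y_r$. Suppose that every feasible $\nu$ following a pure position of height $r+1$ can be replaced by a pure feasible $\nu'$ with

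$$|\langle\nu'-\nu,u\rangle|\le\rho_r\qquad\text{for all }u\in U_r.$$

Then $|\hat W_r(\nu')-\hat W_r(\nu)|\le\rho_r$. By Theorem 3, restricting the mover to pure moves lowers $\sup(-W_r)$ by at most $\rho_r+O(m/k)$. Induction on the height gives

$$|V-W|\le O(m/k)+\sum_{r=0}^{T-1}\rho_r.\tag{3}$$

**LEMMA 3.** *Let a feasible $\nu$ follow a pure position of height $r+1$. Draw a pure position $\tilde\nu$ by sampling the cells independently from $\nu$, and put*
$$D=\mathbb E\max_{u\in U_r}|\langle\tilde\nu-\nu,u\rangle|.$$
*Then some pure feasible $\nu'$ satisfies $|\langle\nu'-\nu,u\rangle|\le2D+O(\sqrt m)$ for all $u\in U_r$.*

*Proof.* Put $t=\lceil\sqrt{m\ln(6d)}\,\rceil$. If $2t>m$, use free options everywhere. Otherwise fix one resource, and let $c_i$ be its sampled cost in cell $i$. Choose $\theta\ge0$ with

$$\sum_i\Pr(c_i>\theta)\le2t\le\sum_i\Pr(c_i\ge\theta).$$

By Hoeffding's inequality, each of the statements

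$$\#\{i:c_i>\theta\}\le3t,\qquad\#\{i:c_i\ge\theta\}\ge t,\qquad\sum_i\min(c_i,\theta)\le m+t\theta$$

fails with probability at most $(6d)^{-2}$. With Markov's inequality, this shows that some sample satisfies all three for every resource and has error at most $2D$.

For each resource, select at most $3t$ cells, including all those with $c_i>\theta$ and at least $t$ with $c_i\ge\theta$. The unselected cells cost at most $\sum_i\min(c_i,\theta)-t\theta\le m$. Give every selected cell a free option. By (a), this adds at most $3dt$ to the error. ∎

Hoeffding's inequality also gives $D=O(\sqrt{m\ln(2N_r)})$. We may therefore always take

$$\rho_r=O\big(\sqrt{m\ln(2N_r)}\big).\tag{4}$$

### Five or More Moves

Put $\ell=\ln_{T-4}m$ and $k=\lfloor c\,\ell^{1/d}\rfloor$, with $c>0$ a small constant. For large $m$ and all $r<T$, Theorem 3 gives

$$\ln N_r\le\exp_{T-4}(\ell/2)\le\sqrt m.$$

By (3) and (4), $|V-W|=O(m/k+m^{3/4})=O(m\,\ell^{-1/d})$.

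### Four Moves

Taking $k=\lceil m^{1/(d+2)}\rceil$ in (3) and (4) gives the bound $\tilde O(m^{1-1/(d+2)})$.

For the other bound take $k=m$, so that the logarithms of all prices lie in $[-\ln m,0]$. A member of $U_3$ is determined by $\lambda$ and by the distribution of the pair $(\alpha,\varphi(\alpha))$. For $1/m\le s\le1$, round all logarithms of prices to a grid of mesh $s$. Then round the resulting distribution, which has $\tilde O(s^{-2d})$ possible atoms, to within $s$ in $\ell_1$. By (a) and (c), this gives a net for $U_3$ of accuracy $O(s)$ with $\exp(\tilde O(s^{-2d}))$ members.

Put $\eta=m^{-1/(2d)}$. Write each $u$ as a telescoping sum of its approximants at the dyadic scales between $\eta$ and $1$, plus a remainder of size $O(\eta)$. Applying Hoeffding's inequality at each scale, as in Dudley's chaining argument [15], gives

$$D\le O(m\eta)+\sum_s\tilde O(\sqrt m\,s^{1-d})=\tilde O(m^{1-1/(2d)}).$$

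Lemma 3 now bounds $\rho_3$, and (4) bounds the other terms of (3).

### Three Moves

Take $k=m$, and put $L=\ln m$ and $\gamma=1/2-1/(2d)$. For $r\le2$ the set $U_r$ has at most $m^{2d}$ members. By (c), for every integer $n\ge1$ it has a net of at most $n$ members with accuracy $O(Ln^{-1/(2d)})$.

We use the following theorem of Lovett and Meka [16], in the form obtained from theirs by compactness.

*If $x^0\in[-1,1]^n$, $a_j\in\mathbb R^n$, $c_j\ge0$ and $\sum_je^{-c_j^2/16}\le n/16$, then some $x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|a_j\cdot(x-x^0)|\le c_j\|a_j\|_2$ for all $j$.*

Suppose we are given $n$ pairs of sibling options $w_i^+,w_i^-$. Give them weights $(1\pm x_i)/2$, starting from $x=0$. Associate with a function $f$ the vector $(f(w_i^+)-f(w_i^-))_i$. While $n'\ge64d$ coordinates of $x$ remain in $(-1,1)$, apply the theorem to those coordinates, taking

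- $c_j=0$ for the $d$ cost functions and for a net of at most $n'/64$ members of $U_r$;
- $c_j=4\sqrt{2dL}$ for the difference between each member of $U_r$ and its nearest net point.

The hypothesis holds because $d+n'/64+1\le n'/16$. Each round preserves the weighted costs and changes the weighted sum of any $u\in U_r$ by $O(L^{3/2}n^\gamma)$. After $O(\ln 2n)$ rounds, fewer than $64d$ pairs remain undecided. Replace each of these by a free sibling.

We have now chosen one option for each pair. The total cost is at most half that of the original $2n$ options. The sum of each $u$ is within $O(L^{3/2}n^\gamma\ln2n)$ of half its original sum.

It remains to round one binary digit at a time, as in [17]. By moving arbitrarily little mass to free options, we may assume that all masses of $\nu$ are multiples of some $2^{-s}$. Each cell is then a list of $2^s$ options. Pair them within each cell and halve as above. The result is a feasible position with masses that are multiples of $2^{-(s-1)}$. Repeating until it is pure gives

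$$\rho_r\le\sum_{s\ge1}2^{-s}\,O\big(L^{3/2}(m2^s)^\gamma(L+s)\big)=O(m^\gamma L^{5/2}).$$

With (3), this completes the upper bounds.

### How Large Gaps Arise

Budgets can force a player to make the *same* choice in all cells. Each additional move exponentiates the number of choices for which this can be done at a given payoff range, because the opponent can expose a disagreement between two names by pointing to one digit. This recursion is borrowed from nonelementary lower bounds in logic [18, 19].

In this construction we use convenient units for payoffs and budgets, and normalize afterwards.

**LEMMA 4.** *Fix $2\le r\le T$. Let $J$ be a set of $q$ labels, with $q$ sufficiently large, and let $h$ be a positive integer. Suppose that each node $v$ intended to have height $r$ carries a table $f_v:J\times\{0,1\}\to\{0,\dots,h\}$. One can attach trees below these nodes, and choose the last $r$ budgets, so that all payoffs have absolute value $O(h(\ln_{r-2}q)^{1/d})$ and*

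$$W_r(\mu)=\max_{j\in J}\ \min_{\sigma\in\{0,1\}}\ \sum_v\mu(v)f_v(j,\sigma)\tag{5}$$

*for every position $\mu$ of height $r$. If $m$ is even, the same formula gives $V_r$ at pure positions. Each tree can be built in time polynomial in $q$ and $h$.*

*Proof for $r=2$.* By repeating labels, assume $J=\{1,\dots,k\}^d$ with $k=\lceil q^{1/d}\rceil$. At $v$, the mover chooses a label $j$ and an integer $a$ with

$$0\le a\le h+f_v(j,1)-f_v(j,0).$$

This costs $a$ units of one resource, whose budget is $hm$, and earns him $f_v(j,0)+a-h$. The opponent then chooses $z\in\{0,1\}^d$ at cost $z$, with budget $m/2$ in each resource, and takes from him $h\sum_lj_l(2z_l-1)$. The options $a=0$ and $z=0$ are free. All payoffs have absolute value at most $(dk+1)h$.

Fix the mover's labels, and let $F_\sigma$ be the resulting total of the table entries in column $\sigma$. His greatest earnings are

$$F_0+\min(hm+F_1-F_0,\ hm)-hm=\min(F_0,F_1).$$

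In each coordinate $l$, the opponent's best reply puts $z_l=1$ on the half of the mass with the largest $j_l$. This is possible in the pure game when $m$ is even. Let $j^*\in J$ be a coordinatewise median of the labels. The opponent's total take is $h$ times the total $\ell_1$ distance of the labels from $j^*$. If the mass not labelled $j^*$ is $\eta$, the take is at least $h\eta$.

Relabelling that mass as $j^*$ changes $\min(F_0,F_1)$ by at most $h\eta$ and reduces the take to zero. A common label is therefore optimal, which proves (5).

*Proof for $r+1$, given $r$.* Put $n=\lceil8\ln q\rceil$. Name the labels by binary words of length $n$, any two of which differ in at least $n/4$ places. Gilbert's greedy construction finds such words in time polynomial in $q$, since each chosen word excludes at most $2^ne^{-n/8}$ words.

These names have the following property.

**(∗)** *If a mass is distributed over the words, and the part not on the most common word is $\eta$, then at some place each of the two bits is carried by mass at least $\eta/8$.*

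To see this, normalize the total mass to one. Two independent words differ with probability at least $\eta$, so they differ at a random place with probability at least $\eta/4$. At any given place, the probability of differing is at most twice the mass of the rarer bit. This proves (∗).

Now let the mover write a word $j$ in each cell, at no cost, and receive $h$. The opponent then plays the construction of height $r$, with the $2n$ labels $(\tau,p)\in\{0,1\}\times\{1,\dots,n\}$ and the tables

$$f'_{v,j}((\tau,p),\sigma)=h-f_v(j,\tau)+8h\,[\,j_p\ne\sigma\,].$$

Here square brackets denote an indicator. The entries lie in $\{0,\dots,9h\}$. By induction, the mover obtains

$$\min(F_0,F_1)-8h\max_p(\text{mass of the rarer bit at place }p).$$

By (∗), the deduction is at least $h\eta$. Switching all mass to the most common word removes the deduction and changes $\min(F_0,F_1)$ by at most $h\eta$. A common label is again optimal, in both the divisible and the pure game.

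Finally, $\ln_{r-2}(2n)=O(\ln_{r-1}q)$, which gives the bound on the payoffs. The bound on the construction time follows by induction. ∎

*Proof of the lower bounds.* By monotonicity we may take $m$ to be a power of two. The first player chooses a sign $x_i$ in each cell, at no cost. The remaining $T-1$ moves are those of Lemma 4, with a label set $J=-J\subseteq\{\pm1\}^m$ and table entries $(1+x_ij_i)/2$ for both values of $\sigma$. The first player loses

$$\frac m2+\frac12\max_{j\in J}x\cdot j,$$

where $x$ ranges over $[-1,1]^m$ if the cells are divisible. In that case $x=0$ is optimal. After normalizing the payoffs, we obtain

$$G_T(m)=\Omega\left(\frac{\min_{x\in\{\pm1\}^m}\max_{j\in J}x\cdot j}{(\ln_{T-3}|J|)^{1/d}}\right).$$

If $J$ contains all $2^m$ sign vectors, the numerator is $m$. This gives $\Omega(m/(\ln_{T-4}m)^{1/d})$ for every $T\ge4$.

If $J$ consists of the rows of a Hadamard matrix and their negatives, then $|J|=2m$, and by orthogonality the numerator is at least $\sqrt m$. This gives $\Omega(m^{1/2-1/d})$ for $T=3$ and $\Omega(m^{1/2}(\ln m)^{-1/d})$ for $T=4$. Theorem 2 is proved. ∎

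## FURTHER CONSEQUENCES AND COMPUTATION

### Cells with Few Options

The extreme games just constructed offer $2^m$ options at some nodes. Small cells behave much better, even when no two are alike.

**THEOREM 4**

1. *$T\ge3$, $m\ge2$, and every node has at most $A$ options.*

→ 2. $|V-W|=O(A^{T-3}\sqrt{m\ln m})$.

*Proof.* We use Gaussian averages in the manner of [20]. The comparison, concentration and symmetrization inequalities below are standard [15].

Take $k=m$. Let $\kappa_r$ be the largest value of $\mathbb E\max_{u\in U_r}\sum_{i=1}^m\xi_iu(v_i)$ over all sequences of nodes $v_i$ of height $r$, where the $\xi_i$ are independent standard normal variables. For $r\le2$, counting the members of $U_r$ gives $\kappa_r=O(\sqrt{m\ln m})$.

For larger $r$, list the options of $v_i$ as $w_{i1},\dots,w_{iA}$, with repetitions if necessary. Fix $\lambda$. The corresponding members of $U_r$ have the form $M_\lambda(-g)$ with $g$ in the convex hull of $U_{r-1}$, and

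$$|M_\lambda(-g)(v_i)-M_\lambda(-g')(v_i)|^2\le\sum_a|g(w_{ia})-g'(w_{ia})|^2.$$

The Sudakov–Fernique inequality states that a centered Gaussian process with smaller mean square increments has a smaller expected supremum. The expected maximum for this $\lambda$ is therefore at most

$$\mathbb E\sup_g\sum_{i,a}\xi_{ia}g(w_{ia})\le A\kappa_{r-1}.$$

For each $\lambda$, the maximum is an $O(\sqrt m)$-Lipschitz function of $\xi$ in the Euclidean norm. Gaussian concentration and a union bound over the $m^d$ values of $\lambda$ give $\kappa_r\le A\kappa_{r-1}+O(\sqrt{m\ln m})$.

Symmetrization bounds the quantity $D$ of Lemma 3 by $O(\kappa_r+\sqrt m)$. Now apply (3). ∎

### Computing Time

A tower also governs the work of evaluating the multiplier formula. Here the cells are given explicitly, and their size is charged to the input. The exponential time hypothesis implies that, for some $\delta>0$, three-colorability of $n$-vertex graphs cannot be decided in time $O(2^{\delta n})$ [21].

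**THEOREM 5**

1. *$T\ge3$ and $d$ are fixed, $0<\epsilon<1$, and a game is given by rational data of total length $N$.*

→ 2. *$W$ can be computed to within $\epsilon m$ in time $\exp_{T-2}(O(\epsilon^{-d}))\,N^{O(1)}$.*

→ 3. *Under the exponential time hypothesis, neither $W$ nor $V$ can be computed to within $\epsilon m$ in time $\exp_{T-2}(o(\epsilon^{-d}))\,N^{O(1)}$, even on inputs with $G_T(m)\le\epsilon m$.*

*Proof.* Take $k$ of order $1/\epsilon$ in Theorem 3. For $T\ge4$, tabulate (1) over the finite sets. For $T=3$, solve the linear program inside (2) for each of the $e^{O(K)}$ plans. This proves conclusion 2.

For conclusion 3, fix an integer $b\ge2$. Divide the vertices of a graph into $b$ blocks of size $\lceil n/b\rceil$, adding isolated vertices if necessary. Name the colorings of a block by words as in Lemma 4. For each pair of blocks create $t=2n^3$ cells, so that $m=t\binom b2$. In each cell the first player colors the two blocks, at no cost.

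The remaining moves are those of Lemma 4. A label is a block $a$ together with a place $p$, so there are $\Theta(n)$ labels. The table entry is

$$[\text{the coloring is improper}]+16\,[\text{the cell involves }a\text{, and bit }p\text{ of its word for }a\text{ is not }\sigma].$$

If the graph is three-colorable, the first player loses nothing. Suppose it is not. Among the cells involving $a$, let $\eta_a$ be the mass that does not use the most common coloring of $a$. By (5) and (∗), the loss is at least the improperly colored mass plus $2\max_a\eta_a$. The most common colorings violate an edge within the union of some pair of blocks $a,a'$, so the improperly colored mass is at least $t-\eta_a-\eta_{a'}$. The loss is therefore at least $t$. Both conclusions hold in the pure and in the divisible game.

After normalization, an accuracy $\epsilon m$ with $\epsilon^{-d}=\Theta(\ln_{T-3}n)$ separates the two cases, the constants now depending also on $b$. Since $m\ge n^3$, Theorem 2 gives $G_T(m)\le\epsilon m$ for large $n$.

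The game is built in time $2^{O(n/b)}n^{O(1)}$, where the constant in $O(n/b)$ does not depend on $b$. Also $\exp_{T-2}(o(\ln_{T-3}n))=2^{o(n)}$. The supposed algorithm would thus decide three-colorability in time $2^{O(n/b)+o(n)}$. For large $b$ this contradicts the hypothesis. ∎

## EXAMPLE

A small game shows why the prices must be random. Let $m$ be even. In each cell the defender chooses $x\in\{1,2\}$, the attacker chooses $j\in\{1,2\}$, and the defender chooses $z\in\{0,1\}$. Only the last move uses a resource, subject to $\sum_iz_i\le m/2$. The defender's payoff in a cell, which we leave unnormalized, is

$$[x=j]+2j(2z-1).$$

As in Lemma 4, the attacker does best to use one value of $j$ everywhere. The defender therefore splits his first choices evenly, and the true value is $m/2$.

At a fixed price $\lambda$, the first choice $x$ is worth $\min_j\{[x=j]+|2j-\lambda/2|\}$ per cell. Some values appear in Table I.

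**TABLE I**

| $\lambda$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $x=1$ | 2 | 1 | 1 | 0 | 1 |
| $x=2$ | 1 | 0 | 1 | 1 | 2 |

The choice $x=1$ is worth at least one when $\lambda\le6$, and so is $x=2$ when $\lambda\ge6$. The best bound from a fixed price is thus $m$, twice the true value. If instead the price is 4 or 8 with equal probability, revealed after the first move, either choice is worth $1/2$ and the bound is exact.

No other use of the fixed-price Lagrangian repairs this. Consider a second game whose first move is void. In each cell the attacker announces a rule $x\mapsto j(x)$, and the defender then chooses $x$ and $z$ together, with the same payoff and budget. Since $\min_{j(\cdot)}\max_x=\max_x\min_j$, the two games have the same Lagrangian at all fixed prices.

The second game has in effect two moves, so Theorem 1 gives it the divisible value $m$. Its true value is at least $m$, because the defender's linear program has unit costs and an integral budget, and hence an integral optimum. A constant rule holds him to $m$. Any estimate based only on the fixed-price Lagrangian therefore errs by at least $m/4$ on one of the two games.

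## SUMMARY

Lagrange multipliers extend to zero-sum cell problems with any fixed number of alternating moves, provided that each move has its own budget and a free option is always available. Random prices uncouple the cells and give the divisible value exactly.

For payoffs of bounded range, the error per cell tends to zero uniformly over all finite cells. With one resource, its worst-case order is determined up to logarithmic factors for every number of moves. With five or more moves it is determined up to a constant factor for every fixed number of resources, and each further move adds one level to the tower of cells required.

The exact exponents for three and four moves with $d\ge2$ remain open. We have not treated budgets that carry over between moves.
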